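# Explaining First-Stage Decisions with Few Scenarios: A Proof by Dimension Counting

Claude

*Autonomous unpublished manuscript*

**Abstract**

An optimal first-stage decision of a stochastic program can be explained by a few scenarios that keep it optimal once their probabilities are adjusted. For linear two-stage programs with finitely many scenarios and relatively complete, bounded recourse, Belfer, Brotcorne, Lefebvre and Roland showed that $\rho+1$ scenarios suffice, where $\rho$ is a rank not exceeding the number of first-stage variables. We give a simpler proof of this bound under the same assumptions. The vector of scenario costs of the decision lies on a facet of a polyhedron. The normal of that facet is the required probability vector, and the dimension of the facet bounds its support. The proof uses no dual solutions or subgradients, and neither Carathéodory's nor Helly's theorem.

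**Keywords:** explainability, stochastic programming, scenario reduction, polyhedra

## 1 Introduction

A decision recommended by an optimization model is easier to trust when a small part of the data accounts for it. This is rarely apparent in a Two-Stage Stochastic Program (TSSP), where the first-stage decision is a compromise among many scenarios. Retrospective scenario reduction, initiated by Rathi et al. (2024), starts from a computed decision $\tilde x$ and looks for a few scenarios, with new probabilities, for which $\tilde x$ is still optimal.

The main theoretical result of Belfer et al. (2026, Proposition 2.4) is that such explanations exist. In a linear TSSP with finitely many scenarios and finite recourse costs, $\rho+1$ scenarios suffice. Here $\rho$ counts the independent first-stage directions that the recourse constraints can detect. This paper proves the same result by counting the dimension of a facet.

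### 1.1 Related Literature

The only proof of the bound $\rho+1$ that we know is that of Belfer et al. (2026). It extracts one subgradient per scenario from an optimality condition and projects these subgradients onto a subspace. It then applies Carathéodory's theorem, and adjusts a normal vector to restore the optimality condition.

Bounds of the form "dimension plus one" are classical for families of convex functions, and are closely tied to Helly's theorem. They appear in convex games (Bohnenblust et al. 1950), convex inequality systems (Rockafellar 1965) and minimax problems (Drezner 1982). Ward (1989) and Ehrgott and Nickel (2002) study related reductions of the number of objectives in multiobjective optimization. Schildbach et al. (2013) replace the dimension by a rank, similar to $\rho$, for sampled convex programs. Section 3.2 compares our proof with the arguments based on both theorems.

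The polyhedron we use is the *upper image* of multiobjective linear programming (Benson 1998). The correspondence between its faces and weight vectors is well established (Heyde and Löhne 2008, Bachtler 2026). The closest precedent we know for our count is a redundancy rule of Fourier–Motzkin elimination: after $k$ variables are eliminated, only combinations of at most $k+1$ original inequalities are needed (Chernikov 1965, Kohler 1967). Applied directly to a TSSP, this rule also counts all second-stage variables, so its bound grows with the number of scenarios. We do not use it.

### 1.2 Contributions

For linear TSSPs with finitely many scenarios and relatively complete, bounded recourse, we make two contributions.

1. We prove the bound of Belfer et al. (2026) from linear algebra and two basic facts: projections of polyhedra are polyhedra, and every boundary point of a full-dimensional polyhedron lies on a facet.

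2. We show, by the same argument, that every facet through the cost vector of $\tilde x$ gives an explanation. The number of its scenarios exceeds the dimension of the resulting optimal set by at most one.

Section 2 states the bound. Section 3 presents the idea of the proof and compares it with earlier arguments, and Section 4 discusses its limits. Complete proofs are in Appendix A.

## 2 Retrospective Scenario Reduction

Section 2.1 fixes the setting, in the notation of Belfer et al. (2026). Section 2.2 states their result.

### 2.1 Two-Stage Stochastic Programs

Let $S$ be a finite set of scenarios, and let $\mathcal P_0\subseteq\mathbb R^S$ be the set of probability vectors on $S$. The support of $p\in\mathcal P_0$ is $\operatorname{supp}(p):=\{s\in S: p^s>0\}$. First-stage decisions belong to
$$X:=\{x\in\mathbb R^{n_1}: Ax=b,\ x\ge 0\}.$$
In scenario $s$, a decision $x$ incurs the recourse cost
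$$Q^s(x):=\min_{y^s}\big\{(f^s)^\top y^s : W^sy^s=h^s-T^sx,\ y^s\ge 0\big\}. \tag{2.1}$$
The optimal decisions under $p\in\mathcal P_0$ form the set
$$X^*(p):=\operatorname*{arg\,min}_{x\in X}\Big\{c^\top x+\sum_{s\in S}p^sQ^s(x)\Big\}. \tag{2.2}$$

**Assumption 2.1** (Relatively complete and bounded recourse)**.** The linear program (2.1) has a finite optimal value for all $s\in S$ and $x\in X$.

The minimum in (2.1) is then attained. The set $X$ may be unbounded, and all of $f^s,T^s,W^s,h^s$ may depend on $s$.

### 2.2 The Bound on the Number of Scenarios

Let $M$ be the matrix obtained by stacking the matrices $T^s$, $s\in S$, vertically, and let
$$\rho:=\dim(M\ker A)\le n_1 .$$

**Proposition 2.2** (Belfer et al. 2026, Proposition 2.4)**.** *Suppose that Assumption 2.1 holds and that $\tilde x\in X^*(\tilde p)$ for some $\tilde p\in\mathcal P_0$. Then $\tilde x\in X^*(p)$ for some $p\in\mathcal P_0$ with $|\operatorname{supp}(p)|\le\rho+1$.*

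The proof is given in Appendix A.2. The following example shows that the bound cannot be lowered for any value of $\rho$.

**Example 2.3.** Let $S=\{1,\dots,n_1\}$, $X=\{x\ge0:\sum_i x_i=1\}$ and $c=0$. Take $f^s=W^s=1$, $h^s=0$ and $T^sx=-x_s$, so that $Q^s(x)=x_s$ and $\rho=n_1-1$. The barycenter of $X$ minimizes $\sum_s p^sx_s$ exactly when $p$ is uniform. Explaining it thus takes all $\rho+1$ scenarios.

## 3 Explanations as Facets

Section 3.1 introduces the polyhedron behind the proof. Section 3.2 identifies the steps that the proof avoids.

### 3.1 Where Do the Probabilities Come From?

We collect the total costs of $x\in X$ in the vector $F(x)\in\mathbb R^S$, where
$$F^s(x):=c^\top x+Q^s(x).$$
The objective in (2.2) is $p^\top F(x)$. The upper image is the set of scenario budgets that some decision can meet:
$$K:=\{v\in\mathbb R^S : v\ge F(x)\text{ for some }x\in X\}. \tag{3.1}$$

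The set $K$ is a polyhedron, and optimality places $F(\tilde x)$ on its boundary, hence on a facet. The inner normal of this facet, scaled to sum to one, is a probability vector $p$ under which $\tilde x$ is optimal.

This vector already has a small support. On the facet, the budgets of the scenarios in $\operatorname{supp}(p)$ are determined by $Mx$, so together they contribute at most $\rho$ dimensions. Every other scenario contributes at most one. Since a facet has dimension $|S|-1$,
$$|S|-1\ \le\ \rho+\big(|S|-|\operatorname{supp}(p)|\big),$$
which is the bound.

The count applies to every facet through $F(\tilde x)$, and involves only decisions that are optimal under $p$. This gives the following refinement, proved in Appendix A.3.

**Corollary 3.1.** *Under the assumptions of Proposition 2.2, let $p$ be the inner normal, scaled to sum to one, of any facet of $K$ containing $F(\tilde x)$. Then $p\in\mathcal P_0$, $\tilde x\in X^*(p)$, and*
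$$|\operatorname{supp}(p)|\ \le\ 1+\dim\big(MX^*(p)\big)\ \le\ 1+\rho .$$

**Example 3.2.** Let $X=\mathbb R_+$, $c=0$ and $Q^s(x)=|x-s|$ for $s\in\{1,2,3\}$, with $T^s=1$ and thus $\rho=1$. The median $\tilde x=2$ is optimal under uniform probabilities. A vector $v$ belongs to $K$ exactly when the three intervals $[s-v^s,s+v^s]$ have a common point, that is,
$$v\ge0,\qquad v^1+v^2\ge1,\qquad v^2+v^3\ge1,\qquad v^1+v^3\ge2 .$$
The point $F(\tilde x)=(1,0,1)$ lies on four facets. They give the explanations $(0,1,0)$, $(\frac12,\frac12,0)$, $(0,\frac12,\frac12)$ and $(\frac12,0,\frac12)$, whose optimal sets are $\{2\}$, $[1,2]$, $[2,3]$ and $[1,3]$.

### 3.2 In What Sense Is the Proof Simpler?

The proof of Belfer et al. (2026) needs a certificate of optimality and a theorem that reduces its support. The certificate rests on the dual description of the subdifferentials of $Q^s$, the description of the normal cone of $X$, and a first-order condition with a sum rule. The reduction is Carathéodory's theorem, preceded by a projection and followed by a correction. Taking the certificate directly from linear programming duality shortens the first part, but the reduction remains.

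The classical approach through Helly's theorem also has two parts. Helly's theorem first selects at most $\dim X+1$ of the convex sets $\{x\in X:F^s(x)<F^s(\tilde x)\}$ with empty intersection. A separation theorem then produces probabilities on the selected scenarios. Replacing $\dim X$ by $\rho$ takes a further argument, since $c^\top x$ need not be a function of $Mx$.

Our proof has no reduction or selection step, because the first probability vector it produces satisfies the bound. Optimality of $\tilde x$ is the facet inequality itself, so no multipliers are constructed. The rank $\rho$ enters because (2.1) depends on $x$ only through $T^sx$. Neither of the two polyhedral facts we use says anything about the size of a support.

## 4 Discussion and Future Work

The bound on the number of explaining scenarios follows from the dimension of a facet of the upper image. This argument has two limits.

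First, it relies on polyhedrality. With general convex recourse functions, a boundary point of $K$ need not lie on a facet, and the approach through Helly's theorem is then the appropriate one.

Second, Belfer et al. (2026) raise the question of explanations that single out $\tilde x$. By Corollary 3.1, a facet explanation with two or more scenarios never does so. The bound $\rho+1$ itself fails when uniqueness is required. Take $X=\mathbb R_+^2$, $c=0$ and the four recourse functions $\max\{x_i-1,0\}$ and $\max\{1-x_i,0\}$, $i=1,2$. Then $\rho=2$, but $(1,1)$ is the unique optimum exactly when all four scenarios have positive probability. Lower-dimensional faces of $K$ are a natural place to look for such explanations.

## A Proofs

### A.1 Preliminaries on Polyhedra

A polyhedron is the solution set of finitely many linear inequalities. The dimension of a convex set is that of its affine hull. We use two standard facts.

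**(P1)** The image of a polyhedron under a linear map is a polyhedron (Rockafellar 1970, Theorem 19.3).

**(P2)** Every boundary point $\tilde v$ of a polyhedron $K\subseteq\mathbb R^N$ with nonempty interior lies on a facet. That is, there is a vector $p\ne0$, called an inner normal, such that $p^\top v\ge p^\top\tilde v$ on $K$ and the set $\{v\in K:p^\top v=p^\top\tilde v\}$ has dimension $N-1$ (Schrijver 1986, Sec. 8.4).

In (P2), one may take any inequality that is tight at $\tilde v$ in an irredundant description of $K$.

### A.2 Proof of Proposition 2.2

*Proof.* The set $E:=\{(x,v)\in X\times\mathbb R^S: v\ge F(x)\}$ is the projection of the polyhedron
$$\big\{(x,y,v): x\in X,\ \ T^sx+W^sy^s=h^s,\ \ y^s\ge0,\ \ v^s\ge c^\top x+(f^s)^\top y^s\ \ (s\in S)\big\},$$
and the set $K$ of (3.1) is the projection of $E$. Both are polyhedra by (P1).

*Choosing a facet.* Let $\tilde v:=F(\tilde x)$. The set $K$ contains $\tilde v+\mathbb R^S_+$, so it has nonempty interior. The point $\tilde v$ minimizes the nonzero linear function $\tilde p^\top v$ over $K$, so it is a boundary point. By (P2), it lies on a facet $G$ with inner normal $p$. The inclusion $\tilde v+\mathbb R^S_+\subseteq K$ forces $p\ge0$, and we scale $p$ so that $p\in\mathcal P_0$. For every $x\in X$ we have $F(x)\in K$, hence $p^\top F(x)\ge p^\top F(\tilde x)$. Thus $\tilde x\in X^*(p)$.

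*Counting its dimension.* Let $I:=\operatorname{supp}(p)$ and $C:=\{(x,v)\in E: v\in G\}$. Every $(x,v)\in C$ satisfies $v^s=F^s(x)$ for $s\in I$, since otherwise $p^\top F(x)<p^\top v=p^\top\tilde v$.

Take $(x,v),(x',v')\in C$ with $Mx=Mx'$. By (2.1), $x$ and $x'$ have the same recourse costs, so $(v-v')^s=c^\top(x-x')$ for all $s\in I$. This common value is zero, because $p^\top(v-v')=0$. Hence, on $C$,
$$Mx=Mx'\quad\Longrightarrow\quad (v-v')^s=0\ \text{ for all } s\in I. \tag{A.1}$$

The set $C-C$ is convex and symmetric about the origin, so its scalar multiples form a linear space $L$. Consider the two linear maps on $L$ given by
$$(d,w)\mapsto w\qquad\text{and}\qquad (d,w)\mapsto\big(Md,\ (w^s)_{s\notin I}\big).$$
The first has rank $\dim G=|S|-1$, because $C$ projects onto $G$. The second has rank at most $\rho+|S|-|I|$, because $d\in\ker A$. By (A.1), the kernel of the second is contained in the kernel of the first. Therefore
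$$|S|-1\le\rho+|S|-|I|, \tag{A.2}$$
that is, $|I|\le\rho+1$. □

### A.3 Proof of Corollary 3.1

*Proof.* The argument of Appendix A.2 applies to any facet $G$ containing $\tilde v$. Every $(x,v)\in C$ satisfies $p^\top F(x)=p^\top v=p^\top\tilde v$, so $x\in X^*(p)$. The vectors $Md$ with $(d,w)\in L$ thus lie in a space of dimension $\dim(MX^*(p))$, and this number can replace $\rho$ in (A.2). It is at most $\rho$, since $X^*(p)\subseteq\tilde x+\ker A$. □
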